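\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{Single-Timescale Multi-Sequence Stochastic Approximation via Distance to the Fixed Point Set: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-sequence stochastic approximation (MSSA) couples a main sequence with $N$ secondary sequences, each of which follows a fixed point determined by its predecessors. Huang, Wu, Ma and Ling proved that single-timescale MSSA retains the single-sequence rates even if these fixed points are not smooth: $\tilde{\cO}(K^{-1})$ after $K$ iterations for a strongly monotone main operator, and $\cO(K^{-1/2})$ for one with a lower-bounded primitive function. We give a short proof of both results under the same assumptions. It replaces the usual tracking error by a weighted squared distance to the set where all secondary operators vanish. Zero-mean noise increases the expected squared distance to any set by at most its variance, so smoothness plays no role. Each theorem then follows by adding two one-step inequalities, with no auxiliary sequences. The same argument removes the logarithm from the first rate when the step sizes diminish.
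\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} methods in learning and signal processing solve an equation $v(x)=0$ from noisy evaluations of $v$. The prototype is single-sequence stochastic approximation (SSSA) \cite{robbins}, namely $x^{k+1}=x^k-\alpha^k(v(x^k)+\xi^k)$. In bilevel optimization and in momentum methods, $v$ also depends on unknowns that must be estimated along the way. One then seeks $x\in\R^{d_0}$ and $y_n\in\R^{d_n}$, $n\in[N]$, at which a main operator $v(x,y_{1:N})\in\R^{d_0}$ and $N$ secondary operators $h_n(x,y_{1:n})\in\R^{d_n}$ all vanish. Multi-sequence stochastic approximation (MSSA) does so by iterating
\begin{subequations}\label{MSSA}
\begin{align}
y_n^{k+1}&=y_n^k-\beta_n^k\big(h_n(x^k,y_{1:n}^k)+\psi_n^k\big),\quad n\in[N],\\
x^{k+1}&=x^k-\alpha^k\big(v(x^k,y_{1:N}^k)+\xi^k\big),
\end{align}
\end{subequations}
for $k=0,\dots,K$, with deterministic step sizes $\alpha^k,\beta_n^k>0$ and noise $\xi^k,\psi_n^k$.

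\textbf{Related Works.}
The benchmark rates are those of SSSA: $\cO(K^{-1})$ for strongly monotone problems \cite{bach} and $\cO(K^{-1/2})$ for smooth nonconvex minimization \cite{ghadimi}. For nonlinear MSSA with $N=1$, Doan obtains $\cO(K^{-2/3})$ with two timescales \cite{doan20}, and $\cO(K^{-1})$ after adding averaging steps to the algorithm \cite{doan24}. Shen and Chen \cite{shen} reach both benchmarks for every $N$ on a single timescale, provided that the fixed points of the secondary operators have Lipschitz derivatives.

Huang, Wu, Ma and Ling \cite{huang} remove this smoothness assumption, losing a logarithm in the first rate. Their Theorems 1 and 2 are the subject of this paper. Their proof compares each secondary sequence with a noiseless copy and bounds the displacement between every pair of iterates. Its Lyapunov function is a sum over the whole past, with $2(N+1)$ coefficient sequences constructed separately for each theorem.

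The simplest later argument that we know is due to Chandak \cite{chandak}. It gives $\cO(K^{-1})$ for $N=1$ and globally Lipschitz operators in the contractive, that is, strongly monotone, case. It also treats separated timescales, which we do not pursue. That proof subtracts an averaged noise sequence from the main iterate, derives recursions for the averaged noise and for two shifted errors, and closes with an induction on second moments. Subsequent works study the rate of the main sequence under separated timescales \cite{sarkar}, and Markovian noise \cite{lamouri,singh}.

\begin{table}[tb]
\centering
\caption{Single-timescale analyses. The rate is for strongly monotone $v$. NSM: non-strongly monotone $v$ is also covered.}
\label{tab}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{c|c|c|c|c|c}
\hline\hline
 & Rate & $N>1$ & NSM & Needs smooth & Auxiliary\\
 & & & & fixed points & sequences\\
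\hline
\cite{shen} & $\cO(K^{-1})$ & yes & yes & yes & none\\
\cite{doan24} & $\cO(K^{-1})$ & no & no & no & in algorithm\\
\cite{huang} & $\tilde\cO(K^{-1})$ & yes & yes & no & in proof\\
\cite{chandak} & $\cO(K^{-1})$ & no & no & no & in proof\\
Here & $\cO(K^{-1})$ & yes & yes & no & none\\
\hline\hline
\end{tabular}
\end{table}

In Table~\ref{tab}, each earlier analysis that avoids smoothness carries extra information about the past. This suggests a question: \textit{Can a Lyapunov function of the current iterate alone prove the theorems of \cite{huang}?} We show that it can.

The tools are classical. Bounding the next distance to a set through the current nearest point goes back at least to Blackwell \cite{blackwell}. It underlies proximal aiming in control \cite{clarke} and the Moreau envelope analysis of Davis and Drusvyatskiy \cite{davis19}; envelopes also serve as Lyapunov functions for SSSA in \cite{chen}. The distance from stochastic iterates to a smooth manifold is studied locally in \cite{dereich,davis21}. Geometric weights are a standard device for triangular systems. What we add is Lemma~\ref{lem:aim}: in a suitable norm, the secondary updates aim at the nearest point of the nonsmooth fixed point set, from everywhere in the space.

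\textbf{Our contributions.}

\noindent\textbf{C1)} We prove Theorems 1 and 2 of \cite{huang} for every $N$, with both of their Lipschitz conditions and their state-dependent noise. Beyond elementary inequalities, the proof uses only Banach's fixed point theorem. It is given in full in the appendices.

\noindent\textbf{C2)} The proof yields somewhat more at no extra cost. Diminishing step sizes give $\cO(K^{-1})$ without knowledge of $K$. The secondary step sizes may all be equal, whereas the proof in \cite{huang} takes $\beta_n$ below a small multiple of $\beta_m$ for $n<m$. The initial point is arbitrary, whereas that proof sets $y_n^0=0$ under Assumption~\ref{a:lip}(b).

\noindent\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $[N]=\{1,\dots,N\}$. We write $y_{1:n}=(y_1,\dots,y_n)$, $y=y_{1:N}$, and
\[
z=(z_0,z_1,\dots,z_N):=(x,y_1,\dots,y_N).
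\]
The vectors $z_{<n}$ and $z_{\le n}$ consist of the blocks with index less than $n$ and at most $n$, respectively. We abbreviate $h_n(z_{<n},z_n)$ to $h_n(z)$. The $\sigma$-algebra generated by $z^0,\dots,z^k$ is $\cF^k$, and $\E_k=\E[\,\cdot\mid\cF^k]$. The initial point is deterministic or square integrable. The symbols $\cO$ and $\Theta$ refer to $K\to\infty$, uniformly in $k\le K$, and $\tilde\cO$ hides logarithms.

\section{Finite-Time Convergence of MSSA}

All six assumptions in this section are those of \cite{huang}, with the same numbering.

\begin{assumption}[Strong monotonicity of $h_n$]\label{a:mono}
Each $n\in[N]$ has a constant $\mu_n>0$ with
\[
\langle h_n(z_{<n},u)-h_n(z_{<n},u'),u-u'\rangle\ge\mu_n\|u-u'\|^2
\]
for all $z_{<n},u,u'$. We set $\mu:=\min_{n\in[N]}\mu_n$.
\end{assumption}

\begin{assumption}[Lipschitz continuity of $h_n$]\label{a:lip}
Each $h_n$ is of one of two types.\\
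(a) It is $\ell_n$-Lipschitz in each block.\\
(b) It has the form $h_n(z)=A_n(z_{<n})z_n+b_n(z_{<n})$, where $\|A_n\|\le\ell'_{A,n}$ and $\|b_n\|\le\ell'_{b,n}$, and $A_n$ and $b_n$ are Lipschitz in each block with constants $\ell_{A,n}$ and $\ell_{b,n}$.
\end{assumption}

The \emph{fixed point set} is
\[
\cM:=\{z:\ h_1(z)=0,\ \dots,\ h_N(z)=0\}.
\]
The next lemma collects routine facts, compare \cite[Lemma 1]{huang}. It is the only place where types (a) and (b) are distinguished.

\begin{lemma}[Fixed points]\label{lem:fp}
Under Assumptions \ref{a:mono} and \ref{a:lip}, each $h_n(z_{<n},\cdot)$ has a unique zero $y_n^\ast(z_{<n})$. Hence $\cM$ is the graph of the map $y^\diamond$ defined recursively by $y_n^\diamond(x)=y_n^\ast(x,y^\diamond_{1:n-1}(x))$. There is $\ell>0$ such that for all $z$, all $p\in\cM$ and all $n\in[N]$,
\begin{equation}\label{growth}
\mu\|z_n-y_n^\ast(z_{<n})\|\le\|h_n(z)\|\le\ell\|z_{\le n}-p_{\le n}\|.
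\end{equation}
Moreover, $y^\diamond$ is $L$-Lipschitz with $L:=(1+\ell/\mu)^N$.
\end{lemma}

Write $\bar v(x):=v(x,y^\diamond(x))$.

\begin{assumption}[Lipschitz continuity of $v$]\label{a:v}
For some $\ell_0>0$ and all $x',x,y$,
\[
\|\bar v(x')-v(x,y)\|\le\ell_0\Big(\|x'-x\|+\sum_{n=1}^N\|y_n-y_n^\diamond(x')\|\Big).
\]
\end{assumption}

Taking $y=y^\diamond(x)$ shows that $\bar v$ is Lipschitz with constant $L_v:=\ell_0(1+\sqrt N L)$.

\begin{assumption}[Martingale difference noise]\label{a:noise}
For all $k$ and $n$, we have $\E_k\xi^k=0$, $\E_k\psi_n^k=0$, and
\begin{align*}
\E_k\|\psi_n^k\|^2&\le\omega_0\|h_n(z^k)\|^2+\sigma^2,\\
\E_k\|\xi^k\|^2&\le\omega_1\|v(z^k)\|^2+\omega_2\sum_{m=1}^N\|h_m(z^k)\|^2+\sigma^2,
\end{align*}
with constants $\omega_0,\omega_1,\omega_2,\sigma\ge0$.
\end{assumption}

Fix any $\kappa\ge1$ and put $\beta^k:=\min_n\beta_n^k$. We consider step sizes that satisfy, for all $k$,
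\begin{equation}\label{steps}
\max_n\beta_n^k\le\kappa\beta^k,\qquad\alpha^k\le\rho\beta^k,\qquad\beta^k\le\rho.
\end{equation}
The constant $\rho\in(0,1]$ will be chosen last. The letter $C$ denotes positive constants that depend only on $N$, $\kappa$, $\omega_0,\omega_1,\omega_2$, and the monotonicity and Lipschitz constants and bounds in the assumptions. \emph{In particular, $C$ never depends on $\rho$, $\sigma$, $k$, $K$ or the step sizes.}

\begin{remark}[Meaning of the step size conditions]\label{rem:steps}
The theorems of \cite{huang} take all step sizes of one order, $\Theta(\log K/K)$ or $\Theta(K^{-1/2})$. The first condition in \eqref{steps} then holds for some $\kappa$, and the third holds for large $K$. The second restricts the constants hidden in $\Theta$. A restriction of this form, with a different threshold, is also imposed in \cite[Appendices D and E]{huang}, and the theorems are false without one. Indeed, the scalar noiseless problem $h_1=y-x$, $v=2y-x$ satisfies all six assumptions. If $\alpha^k=\beta^k$, each step multiplies $y^2+(x-y)^2$ by $1+(\alpha^k)^2$.
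\end{remark}

\subsection{Challenges in Analyzing MSSA}

The tracking error $\|y-y^\diamond(x)\|^2$ is a poor Lyapunov function when $y^\diamond$ has a kink. Take $h_1=y-|x|$, $v=x$, $\psi_1^k=0$, and $\xi^k=\pm1$ with equal probabilities. From the point $(0,-s)$ with $s>0$, one step changes the tracking error from $s^2$ to $((1-\beta^k)s+\alpha^k)^2$. The noise acts at first order, and the error grows whenever $s<\alpha^k/\beta^k$. On a single timescale this threshold does not tend to zero.

The trouble comes from measuring the distance to $\cM$ vertically. If $p$ is a point nearest to $z$ in \emph{any} closed set, the squared distance from $z+\Delta$ to that set is at most
\[
\|z+\Delta-p\|^2=\|z-p\|^2+2\langle z-p,\Delta\rangle+\|\Delta\|^2 .
\]
Zero-mean noise in $\Delta$ drops out of the linear term. It remains to find a norm in which the secondary updates make that term negative.

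\subsection{Analysis for Secondary Sequences}

We give block $n$ the weight $\theta^n$, the $n$th power of
\begin{equation}\label{theta}
\theta:=\min\Big\{\frac1{4L^2},\ \Big(\frac{\mu}{12\kappa N\ell}\Big)^2\Big\}<1,
\end{equation}
and define
\begin{equation}\label{W}
\|z\|_\theta^2:=\sum_{n=0}^N\theta^n\|z_n\|^2,\qquad W(z):=\min_{p\in\cM}\|z-p\|_\theta^2 .
\end{equation}
Since $\cM$ is nonempty and closed, the minimum is attained and $W$ is continuous. The minimizer need not be unique.

\begin{lemma}[Aiming at the fixed point set]\label{lem:aim}
Under Assumptions \ref{a:mono}--\ref{a:v}, the following hold for every $z=(x,y)$.\\
(i) Each of $\|y-y^\diamond(x)\|^2$, $\|y_n-y_n^\ast(z_{<n})\|^2$, $\|h_n(z)\|^2$ and $\|v(z)-\bar v(x)\|^2$ is at most $CW(z)$.\\
(ii) If $p$ attains the minimum in \eqref{W}, $\beta>0$ and $\beta_1,\dots,\beta_N\in[\beta,\kappa\beta]$, then
\[
\sum_{n=1}^N\theta^n\beta_n\langle h_n(z),z_n-p_n\rangle\ge\frac{\mu\beta}{4}W(z).
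\]
\end{lemma}

Thus $W$ controls every error caused by the secondary sequences, and their updates decrease it. Put
\begin{gather*}
W^k:=W(z^k),\qquad G^k:=\|\bar v(x^k)\|^2,\\
R^k:=\rho\,(\alpha^kG^k+\beta^kW^k)+\sigma^2(\beta^k)^2 .
\end{gather*}
The same remainder $R^k$ appears in all three one-step inequalities below.

\begin{lemma}[Descent of secondary sequences]\label{lem:sec}
Under Assumptions \ref{a:mono}--\ref{a:noise} and \eqref{steps},
\[
\E_kW^{k+1}\le\Big(1-\frac{\mu\beta^k}{4}\Big)W^k+CR^k.
\]
\end{lemma}

\subsection{Analysis for Strongly Monotone Main Operator}

\begin{assumption}[Strong monotonicity of $v$]\label{a:sm}
The map $\bar v$ has a unique zero $x^\ast$, and $\langle\bar v(x),x-x^\ast\rangle\ge\mu_0\|x-x^\ast\|^2$ for some $\mu_0>0$ and all $x$.
\end{assumption}

The main sequence needs only the usual SSSA estimate with a biased operator, as in \cite[Lemma 3]{huang}.

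\begin{lemma}\label{lem:sm}
Under Assumptions \ref{a:mono}--\ref{a:sm} and \eqref{steps},
\[
\E_k\|x^{k+1}-x^\ast\|^2\le\Big(1-\frac{3\mu_0\alpha^k}{2}\Big)\|x^k-x^\ast\|^2+CR^k.
\]
\end{lemma}

Adding Lemmas \ref{lem:sec} and \ref{lem:sm} gives the first theorem. We combine the two error measures of \cite[Theorem 1]{huang} into
\begin{align*}
\cE^K:={}&\E\|x^K-x^\ast\|^2+\sum_{n=1}^N\E\|y_n^K-y_n^\diamond(x^\ast)\|^2\\
&+\sum_{n=1}^N\E\|y_n^K-y_n^\ast(x^K,y_{1:n-1}^K)\|^2 .
\end{align*}

\begin{theorem}\label{thm:sm}
Let Assumptions \ref{a:mono}--\ref{a:sm} hold. There is $\rho\in(0,1]$, depending only on the same quantities as $C$, such that under \eqref{steps} the function $V^k:=\|x^k-x^\ast\|^2+W^k$ obeys
\begin{equation}\label{rec}
\E_kV^{k+1}\le(1-\mu_0\alpha^k)V^k+C\sigma^2(\beta^k)^2,
\end{equation}
and the following rates hold.\\
(a) If $\alpha^k$ and all $\beta_n^k$ are $\Theta(\frac{\log K}{K})$, with $\alpha^k\ge\frac{\log K}{\mu_0K}$, then
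\[
\cE^K=\cO\Big(\frac{\log K}{K}\Big)=\tilde\cO\Big(\frac1K\Big).
\]
(b) If $\alpha^k\ge\frac{2}{\mu_0(k+k_0)}$ and $\beta^k\le\frac{c}{k+k_0}$ for constants $k_0\ge2$ and $c>0$, then $\cE^K=\cO(1/K)$.
\end{theorem}

Part (a) is \cite[Theorem 1]{huang}. The choice $\alpha^k=\frac{4}{\mu_0K}\log\Theta(K)$ made in the proof there meets our lower bound for large $K$. Some lower bound is necessary: for $v=x$ without noise, $x^0\ne0$ and $\alpha^k=a\log K/K$ give $\|x^K\|^2=\Theta(K^{-2a})$. An admissible schedule for part (b) is $\alpha^k=2/(\mu_0(k+k_0))$ and $\beta_n^k=\alpha^k/\rho$, with $k_0=\max\{2,2/(\mu_0\rho^2)\}$.

\begin{remark}[The noise model of \cite{chandak}]
There the conditional variances are bounded by a multiple of $1+\|z^k\|^2$. This needs no separate moment bound. The derivation of \eqref{rec} is conditional on $\cF^k$, so by \eqref{tostar} below we may use it with $\sigma^2=c'(1+V^k)$ for a constant $c'$. The contraction factor increases by $Cc'(\beta^k)^2$, which is at most $\mu_0\alpha^k/2$ for large $K$ in (a) and for large $k_0$ in (b). Both rates then hold with $\mu_0/2$ in place of $\mu_0$.
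\end{remark}

\subsection{Analysis for Non-strongly Monotone Main Operator}

\begin{assumption}[Lower-bounded primitive function]\label{a:nsm}
We have $\bar v=\nabla\Phi$ for a function $\Phi:\R^{d_0}\to\R$ with $\inf\Phi>-\infty$.
\end{assumption}

The usual descent estimate, as in \cite{ghadimi} and \cite[Lemma 4]{huang}, now takes the place of Lemma~\ref{lem:sm}.

\begin{lemma}\label{lem:nsm}
Under Assumptions \ref{a:mono}--\ref{a:noise} and \ref{a:nsm}, and \eqref{steps},
\[
\E_k\Phi(x^{k+1})\le\Phi(x^k)-\frac{\alpha^k}{2}G^k+CR^k.
\]
\end{lemma}

Adding Lemmas \ref{lem:sec} and \ref{lem:nsm} gives \cite[Theorem 2]{huang}.

\begin{theorem}\label{thm:nsm}
Let Assumptions \ref{a:mono}--\ref{a:noise} and \ref{a:nsm} hold. There is $\rho\in(0,1]$, depending only on the same quantities as $C$, such that if \eqref{steps} holds and $\alpha^k$ and all $\beta_n^k$ are $\Theta(K^{-1/2})$, then
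\begin{gather*}
\frac1K\sum_{k=1}^K\E\|v(x^k,y^\diamond(x^k))\|^2=\cO\Big(\frac1{\sqrt K}\Big),\\
\frac1K\sum_{k=1}^K\sum_{n=1}^N\E\|y_n^k-y_n^\ast(x^k,y^k_{1:n-1})\|^2=\cO\Big(\frac1{\sqrt K}\Big).
\end{gather*}
\end{theorem}

\section{Applications to Bilevel Optimization and Distributed Learning}

Huang et al.\ verify the assumptions for two algorithms that minimize an objective $F$. We quote these verifications only to record what C2 adds. No proof in the appendices depends on them.

In bilevel optimization, $F(x)=f(x,y_1^\ast(x))$, where $y_1^\ast(x)$ minimizes $g(x,\cdot)$. The algorithm SOBA \cite{dagreou} is \eqref{MSSA} with $N=2$ and
\begin{gather*}
h_1=\nabla_{y_1}g,\qquad h_2=\nabla_{y_1}f+(\nabla^2_{y_1y_1}g)\,y_2,\\
v=\nabla_xf+(\nabla^2_{xy_1}g)\,y_2 .
\end{gather*}
Let $f$ and all derivatives shown be Lipschitz, let $g$ be uniformly strongly convex in $y_1$, and let these derivatives be sampled without bias and with bounded variance. Then Assumptions \ref{a:mono}--\ref{a:noise} hold and $\bar v=\nabla F$ \cite[Lemma 5]{huang}.

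In distributed learning, $F=\frac1N\sum_nf_n$. Node $n$ maintains a momentum vector $y_n$, and the server steps along the average of compressed copies $\mathcal C_n(y_n)$. This is \eqref{MSSA} with $h_n=y_n-\nabla f_n(x)$ and $v=\frac1N\sum_ny_n$. Let each $\nabla f_n$ be Lipschitz and sampled without bias and with bounded variance. Let $\sum_n\|\nabla f_n\|^2$ be at most a multiple of $1+\|\nabla F\|^2$, and let $\E\,\mathcal C_n(u)=u$ and $\E\|\mathcal C_n(u)-u\|^2\le\omega\|u\|^2$. Again Assumptions \ref{a:mono}--\ref{a:noise} hold and $\bar v=\nabla F$ \cite[Lemma 6]{huang}.

Theorems \ref{thm:sm}(b) and \ref{thm:nsm} with $\kappa=1$ now give the following.

\begin{corollary}
Run either algorithm from any initial point, with one step size shared by all secondary sequences. If $F$ is strongly convex, the step sizes of Theorem~\ref{thm:sm}(b) give $\E\|x^K-x^\ast\|^2=\cO(K^{-1})$. If $F$ is bounded below, those of Theorem~\ref{thm:nsm} give $\frac1K\sum_{k=1}^K\E\|\nabla F(x^k)\|^2=\cO(K^{-1/2})$.
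\end{corollary}

\section{Conclusions}

A Lyapunov function for single-timescale MSSA is obtained by adding one squared distance to the Lyapunov function of SSSA. This handles all secondary sequences at once and gives both rates of \cite{huang}. Our constants do not depend on the dimensions $d_n$. They do involve $\theta^{-N}$, which grows quickly with $N$, and we have not tried to optimize them.

\appendices

\section{Proof of Lemma \ref{lem:fp}}

For either type in Assumption~\ref{a:lip}, $h_n(z_{<n},\cdot)$ is Lipschitz with some constant $\lambda\ge\mu$. Expanding the square and using Assumption~\ref{a:mono}, we see that $u\mapsto u-\mu\lambda^{-2}h_n(z_{<n},u)$ is Lipschitz with constant $(1-\mu^2/\lambda^2)^{1/2}<1$. Banach's theorem gives the unique zero $y_n^\ast(z_{<n})$. The left inequality in \eqref{growth} is Assumption~\ref{a:mono} with $u=z_n$ and $u'=y_n^\ast(z_{<n})$, followed by Cauchy--Schwarz.

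For the right inequality, write $h_n(z)=h_n(z)-h_n(p)$. This settles type (a). For type (b), the left inequality at $(p_{<n},0)$ gives $\|p_n\|\le\ell'_{b,n}/\mu$, and
\begin{align*}
h_n(z)-h_n(p)={}&A_n(z_{<n})(z_n-p_n)\\
&+\big(A_n(z_{<n})-A_n(p_{<n})\big)p_n\\
&+b_n(z_{<n})-b_n(p_{<n}).
\end{align*}
Each line has norm at most a fixed multiple of $\|z_{\le n}-p_{\le n}\|$.

Finally, let $p,q\in\cM$. Applying \eqref{growth} at $(q_{<n},p_n)$ gives $\mu\|p_n-q_n\|\le\ell\|p_{<n}-q_{<n}\|$. Hence $\|p_{\le n}-q_{\le n}\|\le(1+\ell/\mu)\|p_{<n}-q_{<n}\|$ for each $n$, and $\|p-q\|\le L\|p_0-q_0\|$. \qed

\section{Proof of Lemma \ref{lem:aim}}

Let $p=(p_0,y^\diamond(p_0))$ attain the minimum in \eqref{W}. Put $r=z-p$ and $S=\sum_{n=1}^N\theta^n\|r_n\|^2$, so that $W:=W(z)=\|r_0\|^2+S$. The point $(x,y^\diamond(x))$ also lies in $\cM$, and $2\theta L^2\le\frac12$. Therefore
\begin{align}
W&\le\sum_{n=1}^N\theta^n\|y_n-y_n^\diamond(x)\|^2\notag\\
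&\le2S+2\theta\|y^\diamond(p_0)-y^\diamond(x)\|^2\notag\\
&\le2S+\tfrac12\|r_0\|^2=\tfrac32S+\tfrac12W.\label{chain}
\end{align}

(i) Since $S\le W$, \eqref{chain} gives $\|y-y^\diamond(x)\|^2\le2\theta^{-N}W$. The other three bounds follow from this one, by \eqref{growth} with the point $(x,y^\diamond(x))\in\cM$ and by Assumption~\ref{a:v} with $x'=x$.

(ii) Comparing the two ends of \eqref{chain} gives $S\ge W/3$. By Assumption~\ref{a:mono}, and by \eqref{growth} at $(z_{<n},p_n)$,
\begin{align*}
\langle h_n(z),r_n\rangle&\ge\mu\|r_n\|^2+\langle h_n(z_{<n},p_n),r_n\rangle\\
&\ge\mu\|r_n\|^2-\ell\|r_{<n}\|\|r_n\|.
\end{align*}
Both $\theta^{n-1}\|r_{<n}\|^2$ and $\theta^n\|r_n\|^2$ are at most $W$, so $\theta^n\|r_{<n}\|\|r_n\|\le\sqrt\theta\,W$. Summing over $n$ and using \eqref{theta},
\begin{align*}
\sum_{n=1}^N\theta^n\beta_n\langle h_n(z),r_n\rangle&\ge\mu\beta S-\kappa\beta N\ell\sqrt\theta\,W\\
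&\ge\big(\tfrac13-\tfrac1{12}\big)\mu\beta W,
\end{align*}
which is the claim. \qed

\section{Proof of Lemma \ref{lem:sec}}

In one-step estimates we omit the index $k$ and mark time $k+1$ by $+$. We also write $v=v(z^k)$ and $\bar v=\bar v(x^k)$. By Lemma~\ref{lem:aim}(i), $\|v\|^2\le C(G+W)$ and $\|h_n(z)\|^2\le CW$. Assumption~\ref{a:noise} and $\beta_n\le\kappa\beta$ then give
\[
\E_k\|z^+-z\|^2\le C\alpha^2(G+W+\sigma^2)+C\beta^2(W+\sigma^2).
\]
By \eqref{steps}, we have $\alpha\le\beta\le\rho$ and $\alpha/\beta\le\rho$. These bounds and $\|v-\bar v\|^2\le CW$ yield
\begin{equation}\label{rem}
\E_k\|z^+-z\|^2+\frac{\alpha^2}{\beta}\|v\|^2+\alpha\|v-\bar v\|^2\le CR.
\end{equation}

Work under the conditional law given $\cF^k$, so that $z$ is a fixed vector. Let $p$ attain the minimum in \eqref{W}, and put $r=z-p$. (The final bound does not involve $p$, so no measurable selection is needed.) Since $p\in\cM$ and the noise has mean zero,
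\begin{align*}
\E_kW^+&\le\E_k\|z^+-p\|_\theta^2\\
&=W-2\sum_{n=1}^N\theta^n\beta_n\langle h_n(z),r_n\rangle\\
&\quad-2\alpha\langle v,r_0\rangle+\E_k\|z^+-z\|_\theta^2\\
&\le W-\frac{\mu\beta}2W+\frac{\mu\beta}4\|r_0\|^2\\
&\quad+\frac{4\alpha^2}{\mu\beta}\|v\|^2+\E_k\|z^+-z\|^2 .
\end{align*}
The last step uses Lemma~\ref{lem:aim}(ii), Young's inequality and $\theta<1$. Now apply $\|r_0\|^2\le W$ and \eqref{rem}. \qed

\section{Proof of Lemma \ref{lem:sm} and Theorem \ref{thm:sm}}

Let $D=\|x-x^\ast\|^2$. By Assumption~\ref{a:sm} and Young's inequality,
\begin{align*}
\E_kD^+&=D-2\alpha\langle v,x-x^\ast\rangle+\E_k\|x^+-x\|^2\\
&\le\big(1-\tfrac32\mu_0\alpha\big)D+\tfrac{2\alpha}{\mu_0}\|v-\bar v\|^2+\E_k\|x^+-x\|^2 .
\end{align*}
With \eqref{rem}, this proves Lemma~\ref{lem:sm}.

Add Lemma~\ref{lem:sec}, and let $C_1$ be the sum of the two constants. Since $\bar v(x^\ast)=0$, we have $G\le L_v^2D$, and so
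\begin{align*}
\E_kV^+\le{}&\big(1-\tfrac32\mu_0\alpha+C_1L_v^2\rho\alpha\big)D\\
&+\big(1-\tfrac14\mu\beta+C_1\rho\beta\big)W+C_1\sigma^2\beta^2 .
\end{align*}
Choose $\rho\in(0,1]$ with $C_1L_v^2\rho\le\mu_0/2$ and $(C_1+\mu_0)\rho\le\mu/4$. As $\alpha\le\rho\beta$, both brackets are at most $1-\mu_0\alpha$. This is \eqref{rec}.

By Lemma~\ref{lem:aim}(i),
\begin{equation}\label{tostar}
\|y-y^\diamond(x^\ast)\|^2\le2\|y-y^\diamond(x)\|^2+2L^2D\le CV,
\end{equation}
and, by the same lemma, $\cE^K\le C\,\E V^K$. Also $\E V^0<\infty$, since $W$ grows at most quadratically.

(a) Let $K\ge2$ and $a=\log K/K\in(0,1)$. Iterating \eqref{rec} with $\mu_0\alpha^k\ge a$ gives
\[
\E V^K\le e^{-aK}\E V^0+\frac{C_1\sigma^2}{a}\max_k(\beta^k)^2=\cO\Big(\frac{\log K}K\Big).
\]

(b) Let $t=k+k_0$. Multiplying \eqref{rec} by $t(t-1)$ gives
\[
t(t-1)\,\E V^{k+1}\le(t-1)(t-2)\,\E V^k+C_1\sigma^2c^2 .
\]
This telescopes, and $k_0\ge2$, so $K^2\,\E V^K\le k_0^2\,\E V^0+C_1\sigma^2c^2K$. \qed

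\section{Proof of Lemma \ref{lem:nsm} and Theorem \ref{thm:nsm}}

Since $\nabla\Phi$ is $L_v$-Lipschitz,
\begin{align*}
\E_k\Phi(x^+)-\Phi(x)&\le-\alpha\langle\bar v,v\rangle+\tfrac{L_v}2\E_k\|x^+-x\|^2 .
\end{align*}
Together with $-2\langle\bar v,v\rangle\le-G+\|v-\bar v\|^2$ and \eqref{rem}, this proves Lemma~\ref{lem:nsm}.

Put $U=\Phi(x)-\inf\Phi+W\ge0$. Add Lemma~\ref{lem:sec}, let $C_2$ be the sum of the two constants, and choose $\rho\in(0,1]$ with $C_2\rho\le\min\{1/4,\mu/8\}$. Then
\[
\E_kU^++\frac\alpha4G+\frac{\mu\beta}8W\le U+C_2\sigma^2\beta^2 .
\]
Both $\Phi$ and $W$ grow at most quadratically, so $\E U^0<\infty$. Taking expectations and summing,
\[
\sum_{k=0}^K\E\Big[\frac{\alpha^k}4G^k+\frac{\mu\beta^k}8W^k\Big]\le\E U^0+C_2\sigma^2\sum_{k=0}^K(\beta^k)^2 .
\]
For step sizes of order $K^{-1/2}$ the right side is $\cO(1)$, whence $\sum_{k=1}^K\E[G^k+W^k]=\cO(\sqrt K)$. Divide by $K$ and apply Lemma~\ref{lem:aim}(i). \qed

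\end{document}
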